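# Quantized Federated Sampling without Log-Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Bayesian learning requires samples from a posterior whose potential is split among clients. For posteriors that are not log-concave, the number of bits this takes has remained open. We determine it up to logarithmic factors. Consider $N\ge2$ clients with $L$-smooth, possibly non-convex potentials in dimension $d\ge 2$, and a target with log-Sobolev constant $L/\kappa$. With shared randomness, server broadcasts, and a starting point whose potential is within $\tilde O(d)$ of the minimum, $\tilde\Theta(d(N+\kappa\sqrt N))$ bits in total are necessary and sufficient. The cost is polylogarithmic in the inverse total variation error. Our algorithm, the Hidden-State Sampler (HiSS), keeps a common state at all nodes and advances it with one-bit votes. That state contains stale, coarsely quantized gradients, whose errors cancel from the acceptance probability. The lower bound holds for all interactive protocols, with unlimited local computation.

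## I. Introduction

Bayesian learning describes the uncertainty of a model through a posterior distribution, which is usually accessed by sampling. In federated learning (FL), the data stays at the clients, so each client knows only one term of the negative log-posterior. Every step of a standard sampler then needs information from all clients.

Sampling is more sensitive to compression than optimization is. A small gradient error may barely change an objective value, yet a sampler that makes such an error at every step converges to the wrong law. In addition, many posteriors are not log-concave, and the client gradients can be large even where their average is small. We ask how many bits are needed to draw one accurate sample under these conditions.

### A. Related work

*1) Log-Concave vs. Non-Log-Concave Sampling:* The log-Sobolev inequality (LSI) is a standard replacement for strong log-concavity [2]. Under LSI, the proximal sampler [3], [4] reaches high accuracy with $\tilde O(\kappa\sqrt d)$ queries [5], [6]. If all clients answer every query, they upload $\tilde O(N\kappa d^{3/2})$ numbers. Query complexity remains an active topic [7], and $d^{o(1)}$ queries are now known to suffice for well-conditioned log-concave targets at constant accuracy [8]. However, even a sampler that needed only $\kappa$ full gradients would upload $Nd\kappa$ numbers.

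*2) Quantization in Federated Sampling:* QLSD [9] compresses Langevin updates for strongly log-concave targets. The closest works to ours are Langevin-MARINA [10] and ELF [11], which analyze compressed Langevin algorithms under LSI. Their communication guarantees are superlinear in $d$ and polynomial in the inverse accuracy. Local steps can reduce the number of rounds instead of the message size [12].

Lower bounds of order $Nd$ are known for distributed estimation and optimization [13], [14]. We know of no published bit lower bound for sampling under LSI that grows polynomially with $\kappa$.

*3) Keeping Errors from Accumulating:* Ortega and Jafarkhani [1] keep a hidden state at every node and communicate only the deviation from it. They use this device, which is related to predictive coding and EF21 [15], to stop quantization errors from accumulating in asynchronous optimization. It is our starting point.

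We combine it with known tools from exact simulation. Poisson acceptance tests appear in [16], and with control variates in [17]. Randomized acceptance tests are used inside the proximal sampler in [18], [19]. Rejection sampling from shared proposals appears in [20]. The $\sqrt N$ balance between refreshing and subsampling is familiar from variance reduction [21].

### B. Contributions

In HiSS, every node can reconstruct the current model from shared randomness and past bits, so the model is never transmitted. The nodes also hold a common prediction of each client's gradient. A client is asked only about its deviation from that prediction, and it answers with one bit. Table I compares the guarantees.

**Table I.** Related work. The target accuracy is $\varepsilon$.

| Algorithm | Covers LSI | Dependence on $1/\varepsilon$ | Total communication |
|---|---|---|---|
| QLSD [9] | no | polynomial | superlinear in $d$ |
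| Langevin-MARINA [10], ELF [11] | yes | polynomial | superlinear in $d$ |
| Full-gradient samplers [5], [6] | yes | polylogarithmic | $\tilde O(N\kappa d^{3/2})$ numbers |
| HiSS | yes | polylogarithmic | $\tilde O(d(N+\kappa\sqrt N))$ bits |

Our contributions are:

1. We give a sampler in which staleness and quantization determine the step size, but cancel from the acceptance probability.
2. We prove that it uses $\tilde O(d(N+\kappa\sqrt N))$ bits, without any convexity assumption.
3. We prove a matching lower bound for arbitrary protocols. In particular, the dependence on $\kappa$ cannot be accelerated, even with two clients.

Section II describes the model and the algorithm. Section III proves the upper bound, Section IV proves the lower bound, and Section V concludes. Supporting lemmas are in Appendix A and pseudocode is in Appendix B.

## II. System model

Client $n\in\{1,\dots,N\}$ holds $F_n:\mathbb R^d\to\mathbb R$. The server holds no data and must output a sample from
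$$
\nu(x)=\frac{e^{-f(x)}}{Z},\qquad f=\frac1N\sum_{n=1}^N F_n .
$$

### A. Communication and quantizer model

**Definition.** In a *$b$-bit protocol*, all nodes share a random source that is independent of the data. At each step, this source and the previous bits determine which client uploads the next bit, or that the protocol stops. The server broadcasts each uploaded bit. At most $b$ bits are uploaded on every execution, after which the server outputs a point.

Uploads and broadcasts thus total at most $2b$ bits. Since the server has no data, any other message it might send could be computed by the clients themselves.

For $R>0$, let $Q$ round each coordinate to the nearest multiple of $2R/\sqrt d$. Then
$$
\|Q(v)-v\|\le R,\qquad \operatorname{bits}(Q(v))\le 2d\log_2(3+\|v\|/R). \tag{1}
$$
Indeed, a sign bit and an Elias code describe an integer $i$ with at most $2+2\log_2(1+|i|)$ bits. The $d$ integers have average magnitude at most $\|v\|/(2R)+1/2$, and Jensen's inequality gives (1).

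### B. Proposed algorithm

HiSS has a step size $h$, a radius $R$, and a number of steps $T$. Its hidden state consists of an anchor $\hat x$ and vectors $\hat g_1,\dots,\hat g_N$, which are initially zero. Their average is denoted $\hat g$. All random draws are shared, except for the clients' votes.

We choose units in which the smoothness constant is one, and draw $x^0\sim\mathcal N(0,I/2)$. Step $t$ begins by setting
$$
y^t=x^t+\sqrt h\,\xi^t,\qquad \xi^t\sim\mathcal N(0,I).
$$
If $t=0$ or $\|y^t-\hat x\|>R$, a *refresh* takes place. Each client uploads a quantized difference, and all nodes apply it:
$$
q_n=Q(\nabla F_n(y^t)-\hat g_n),\qquad \hat g_n\leftarrow\hat g_n+q_n,\qquad \hat x\leftarrow y^t. \tag{2}
$$

Next, the nodes run *trials*. A trial draws a proposal $z\sim\mathcal N(y^t,hI)$ and a $\operatorname{Poisson}(2)$ number of clients, uniformly and with replacement. Each drawn client $n$ computes
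$$
W_n(z)=F_n(z)-F_n(y^t)-\langle \hat g_n-\hat g,\;z-y^t\rangle \tag{3}
$$
and uploads one vote. The vote is a veto with probability $(1+[W_n(z)])/2$, independently of the other votes, where $[\cdot]$ clips to $[-1,1]$. The first proposal that receives no veto becomes $x^{t+1}$.

The server outputs $x^T$. If the bit budget (6) below would be exceeded, the protocol stops and outputs $0$.

The design rests on the identity
$$
\frac1N\sum_{n=1}^N W_n(z)=f(z)-f(y^t), \tag{4}
$$
which holds for every value of the hidden state. The only task of the hidden state is to keep the individual $W_n$ inside the clipping range.

## III. Algorithm analysis

### A. Problem formulation

A protocol is *$\varepsilon$-accurate* if its output law is within total variation (TV) distance $\varepsilon$ of $\nu$ whenever the following assumptions hold. Their parameters are known to all nodes.

**Assumption III.1** (Smoothness). Each $\nabla F_n$ is $L$-Lipschitz.

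**Assumption III.2** (LSI). For some $\kappa\ge1$, the target has LSI constant $\alpha=L/\kappa$. That is, every smooth $g$ satisfies
$$
\operatorname{Ent}_\nu(g^2):=\mathbb E_\nu\Big[g^2\ln\frac{g^2}{\mathbb E_\nu g^2}\Big]\le\frac2\alpha\,\mathbb E_\nu\|\nabla g\|^2 .
$$

**Assumption III.3** (Initial Gap). With $f^*=\inf f$, we have $f(0)-f^*\le\Delta$.

**Assumption III.4** (Initial Gradients). Each client satisfies $\|\nabla F_n(0)\|^2\le LB$.

The last assumption concerns a single point, and $B$ will appear only inside logarithms. The regime $\Delta=\tilde O(d)$ corresponds to the usual initialization with divergence $\tilde O(d)$ from the target [22]. Rescaling $x$ leaves $\kappa$, $\Delta$ and $B$ unchanged, so we set $L=1$.

For $\varepsilon\in(0,1/2]$ and a large absolute constant $C_0$, we use the parameters in Table II.

**Table II.** Parameters.

| Symbol | Value | Role |
|---|---|---|
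| $\ell$ | $C_0\ln\big(2dN\kappa(1+\Delta)(1+B)/\varepsilon\big)$ | logarithmic factor |
| $K$ | $2\Delta+\frac d2\ln(2e\kappa)$ | initial divergence |
| $D$ | $d+K+\ell$ | squared gradient scale |
| $R$ | $(d\sqrt N)^{1/2}$ | refresh radius and quantizer error |
| $h$ | $1/\big(400\,\ell\,(R^2+D)\big)$ | step size |
| $T$ | $\lceil\kappa\ell/h\rceil$ | number of steps |
| $J$ | $\lceil160\kappa\ell(d+\ell)/R^2+K/d\rceil$ | bound on the number of refreshes |

Both $T$ and $K$ are bounded by fixed polynomials in $\ell$ and the problem parameters. We can therefore fix $C_0\ge1$ so that
$$
100\,T\sqrt N e^{-\ell}\le\varepsilon,\qquad 8Ke^{-\ell}\le\varepsilon^2. \tag{5}
$$
The bit budget is
$$
b=64T+6NdJ+\big\lceil 2Nd\log_2(3+\sqrt B+2\sqrt D)\big\rceil. \tag{6}
$$

### B. Convergence analysis for HiSS

We compare HiSS with the *ideal chain*, which is the proximal sampler. It draws $x^0$ and forms $y^t$ as HiSS does, but then draws $x^{t+1}$ from $\nu_{y^t}$, where
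$$
\nu_y(z)\propto\exp\big(-f(z)-\|z-y\|^2/(2h)\big).
$$
We use the following result [4, Theorem 3]. If $\nu$ has LSI constant $\alpha$, then for every $h>0$ the law $\rho_t$ of $x^t$ in the ideal chain satisfies
$$
\mathrm{KL}(\rho_t\|\nu)\le(1+\alpha h)^{-2t}\,\mathrm{KL}(\rho_0\|\nu). \tag{7}
$$

**Theorem III.5.** *HiSS is an $\varepsilon$-accurate $b$-bit protocol, with*
$$
b=O\Big(\ell^3\big[d(N+\kappa\sqrt N)+\Delta(N+\kappa)\big]\Big).
$$

*Proof.* Since $D=O(d\ell+\Delta)$, we have $T=O(\ell^3\kappa(d\sqrt N+\Delta))$. Also, $NdJ=O(\ell^2d\kappa\sqrt N+N\Delta+Nd\ell)$. Substituting in (6) gives the stated cost. It remains to prove accuracy, for which we first run HiSS without the budget.

By (1) and (2), $\|\hat g_n-\nabla F_n(\hat x)\|\le R$ after every refresh, whatever the earlier quantization errors were. The refresh rule and smoothness then give, throughout the trials of step $t$,
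$$
\|\hat g_n-\nabla F_n(y^t)\|\le\underbrace{R}_{\text{quantization}}+\underbrace{R}_{\text{staleness}}. \tag{8}
$$

Lemma A.2 gives $\mathrm{KL}(\rho_0\|\nu)\le K$. By (7) and (5), $\mathrm{KL}(\rho_T\|\nu)\le Ke^{-hT/\kappa}\le\varepsilon^2/8$. Pinsker's inequality yields $\mathrm{TV}(\rho_T,\nu)\le\varepsilon/4$.

Couple HiSS and the ideal chain by using the same $x^0$ and $\xi^t$. Suppose that their paths agree up to $y^t$ and that $\|\nabla f(y^t)\|\le3\sqrt D$. By (8) and Lemma A.3, their next points can be coupled to differ with probability at most $20\sqrt Ne^{-\ell}$. Hence, except with probability $(20\sqrt N+5)Te^{-\ell}$, the paths agree and have the three properties of Lemma A.4.

On this event, the first refresh quantizes vectors of norm at most $\sqrt B+2\sqrt D$. At a later refresh, $y^t$ is within $R+1\le2R$ of the old anchor. The quantizer inputs then have norm at most $3R$, so each costs at most $6d$ bits. There are at most $J$ refreshes, so the last two terms of (6) cover all of them.

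By Lemma A.3, each trial is accepted with conditional probability at least $e^{-2}$. Since $16e^{-2}>2$, a Chernoff bound shows that $16T$ trials suffice, except with probability $e^{-T/4}$. The Poisson counts of $16T$ trials sum to a $\operatorname{Poisson}(32T)$ variable, which exceeds $64T$ with probability at most $e^{-T}$. Both probabilities are at most $e^{-\ell}$.

Thus HiSS respects the budget and returns the output of the ideal chain, except with probability $27T\sqrt Ne^{-\ell}$. By (5), its TV error is at most $\varepsilon$. ∎

**Corollary III.6** (Order of complexity). *If $\Delta=\tilde O(d)$, then HiSS uses*
$$
\underbrace{\tilde O(Nd)}_{\text{initialization}}+\underbrace{\tilde O(d\kappa\sqrt N)}_{\text{votes}}+\underbrace{\tilde O(d\kappa\sqrt N)}_{\text{refreshes}}
$$
*bits.*

The proof explains where these terms come from:

- A larger $R$ allows staler and coarser gradients. This forces smaller steps, and the votes cost about $\kappa R^2$ bits.
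- The chain moves diffusively, so it leaves a ball of radius $R$ about $\kappa d/R^2$ times. The refreshes then cost about $N\kappa d^2/R^2$ bits, and $R^2=d\sqrt N$ balances the two costs.
- The hidden state affects the transition law only through clipping, which is exponentially rare. This is why high accuracy costs only logarithmic factors.

## IV. Converse results and discussion

**Theorem IV.1.** *There are absolute constants $c,C>0$ with the following property. Let $N,d\ge2$, $\kappa\ge1$, $\Delta\ge C(d+\ln\kappa)$ and $B\ge100Nd$. Every $\frac14$-accurate $b$-bit protocol satisfies*
$$
b\ge c\,d\left(N+\frac{\kappa\sqrt N}{\ln^9(2d\kappa)}\right).
$$

### A. Hard instances

We hide one narrow well among many possible locations. Hidden wells have been used for query lower bounds [23]. Here they are placed in planar blocks, because in two dimensions a narrow well can hold most of the mass while worsening the LSI constant only by logarithmic factors.

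Let $k$ be an integer and put $\sigma^2=e^{k-10}$. We take $k\ge k_0$, where the absolute constant $k_0$ ensures $\sigma^2\ge160k$. For $u\in\mathbb R^2$, define
$$
\psi(u)=\frac1k\,\chi\Big(k-\frac{\|u\|^2}2\Big),\qquad
\chi(s)=\begin{cases}0,&s\le0,\\ s^2/2,&0\le s\le1,\\ s-1/2,&s\ge1.\end{cases}
$$
Then $0\le\psi\le1$, and $\psi$ vanishes outside the disk of radius $\sqrt{2k}$. Its gradient is Lipschitz, and its Hessian $(\chi''uu^\top-\chi'I)/k$ has norm at most $3$ almost everywhere.

Take a maximal set of points in the disk of radius $\sigma$ with pairwise distances above $2\sqrt{2k}$. Comparing areas shows that it has at least $\sigma^2/(8k)$ points. We can thus choose $m=\lceil\sigma^2/(16k)\rceil\ge10$ of them, $c_1,\dots,c_m$, whose disks of radius $\sqrt{2k}$ are disjoint and avoid the origin. For $\theta\in\mathbb R^m$, let
$$
V_\theta(u)=\frac{\|u\|^2}{2\sigma^2}-\sum_{i=1}^m\theta_i\,\psi(u-c_i).
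$$
This function is $(1+3\|\theta\|_\infty)$-smooth. Its value and gradient vanish at the origin.

Split $\mathbb R^d$ into $\lfloor d/2\rfloor$ planar blocks. A *cell* is a block together with one of its disks, so there are $M=m\lfloor d/2\rfloor$ cells. Given $\theta_n\in\mathbb R^M$, let $F_n$ be the sum of the corresponding potentials $V$ over the blocks. If $d$ is odd, add $x_d^2/(2\sigma^2)$. Then $f$ has the same form, with coefficients $\bar\theta=\frac1N\sum_n\theta_n$.

We say that an instance is *planted at cell $j$* if
$$
\|\bar\theta-ke_j\|_\infty\le1\qquad\text{and}\qquad\max_n\|\theta_n\|_\infty\le3k\sqrt N .
$$
Its client potentials are $10k\sqrt N$-smooth. By Lemma A.5 and tensorization of LSI [24], the ratio of this smoothness constant to the LSI constant of $\nu$ is at most
$$
C_1k^3e^k\sqrt N \tag{9}
$$
for an absolute constant $C_1\ge1$. Moreover, $\nabla F_n(0)=0$ and $f(0)-f^*\le d+k$. Finally, with $\nu$-probability at least $0.99$, the block of cell $j$ lies in the disk of cell $j$.

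### B. Proof of the lower bound

Making all private randomness shared changes neither the output law nor the cost. Let $\Pi$ consist of the shared randomness and the uploaded bits, so that the output is a function of $\Pi$. We use a null input distribution and alternatives indexed by $j$, and write $P_0$ and $P_j$ for the resulting laws of $\Pi$.

*Proof of Theorem IV.1.* We prove the two terms separately.

*The term $Nd$.* Take $F_n(x)=\|x\|^2/2-\langle\theta_n,x\rangle$. Then $\nu=\mathcal N(\bar\theta,I)$ and $f(0)-f^*=\|\bar\theta\|^2/2$.

If $N\ge400$, set $\theta_n=\sqrt N s_n$, using the signs of Lemma A.6 with $d$ columns and $\delta=10/\sqrt N$. Under each input distribution, $\mathbb E\|\bar\theta\|^2\le d+100$. For large $C$, Markov's inequality shows that the assumptions hold with probability at least $0.99$.

Averaged over the inputs, coordinate $j$ of an exact sample has variance at most $2$. Its mean is $0$ under the null and $10$ under alternative $j$. By Chebyshev's inequality, coordinate $j$ of the output falls on the wrong side of $5$ with probability at most $0.08+0.25+0.01$ in each case. Hence $\mathrm{TV}(P_0,P_j)\ge0.3$, and Lemma A.6 gives $0.09d\le100b/N$.

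If $N<400$, give every client $\theta_n=10s$, with $s$ uniform in $\{\pm1\}^d$. The sign of output coordinate $j$ equals $s_j$ with probability at least $0.74$. Thus $\mathbb E\,|\mathbb E[s_j\mid\Pi]|\ge0.48$, and (12) gives $b\ge d/10$. In both cases, $b=\Omega(Nd)$.

*The term $d\kappa\sqrt N$.* If $\kappa<C_1k_0^3e^{k_0}\sqrt N$, the first part already proves the theorem. Otherwise, let $k\ge k_0$ be the largest integer for which (9) is at most $\kappa$. Then
$$
k\le\ln\kappa,\qquad M\le d\kappa,\qquad M=\Omega\Big(\frac{d\kappa}{k^4\sqrt N}\Big). \tag{10}
$$
After a common rescaling of $x$, every planted instance satisfies Assumptions III.1–III.4. Put $\lambda^2=2\ln(200M)$ and $A=\sqrt N/\lambda$.

If $A\ge2k$, set $\theta_n=As_n$, using the signs of Lemma A.6 with $\delta=k/A$. Under alternative $j$, we have $\mathbb E\bar\theta=ke_j$. By Hoeffding's inequality, the instance is planted at $j$ except with probability $2Me^{-\lambda^2/2}=0.01$. Lemma A.6 gives
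$$
\sum_j\mathrm{TV}(P_0,P_j)^2\le k^2\lambda^2b/N .
$$

If $A<2k$, divide the clients into groups of sizes $N_1,N_2\ge N/3$, and take the vectors $a,a'$ of Lemma A.7. Set $\theta_n=(N/N_1)a$ in the first group and $\theta_n=-(N/N_2)a'$ in the second. Then $\bar\theta=a-a'$, and alternative $j$ is always planted at $j$. Since $N<4k^2\lambda^2$, Lemma A.7 gives
$$
\sum_j\mathrm{TV}(P_0,P_j)^2\le256\,k^4\lambda^2\,b/N. \tag{11}
$$
Thus (11) holds in both cases.

Let $E_j$ be the event that the output lies in the disk of cell $j$, in the corresponding block. Accuracy implies $P_j(E_j)\ge0.99\,(0.99-0.25)\ge0.7$. The disks within a block are disjoint, so $\sum_jP_0(E_j)\le M/m\le M/10$. It follows that $\sum_j\mathrm{TV}(P_0,P_j)\ge0.6M$. By Cauchy–Schwarz, the left side of (11) is at least $M/3$. Using (10),
$$
b\ge\frac{MN}{768\,k^4\lambda^2}=\Omega\Big(\frac{d\kappa\sqrt N}{\ln^9(2d\kappa)}\Big).\qquad∎
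$$

### C. Discussion

The two theorems match up to logarithmic factors when $\varepsilon\le1/4$, $\Delta=\tilde O(d)$, and the conditions of Theorem IV.1 hold. They identify two regimes. If $N\ge\kappa^2$, then $\tilde O(d)$ bits per client suffice on average, which is the cost of uploading a single gradient. If $N<\kappa^2$, the total cost grows linearly in $\kappa$. The hard instances in the second regime have $\nabla F_n(0)=0$ for every $n$, so initial agreement among the clients does not help.

## V. Conclusion

We have determined the bit complexity of federated sampling under LSI, jointly in the dimension, the condition number and the number of clients. A common hidden state lets clients steer a high-accuracy sampler with single bits while using stale and coarse gradients. The upper bound uses shared randomness and counts each broadcast once. We have not determined the optimal cost when every downlink is charged separately, the optimal dependence on $\Delta\gg d$, or the exact logarithmic factors.

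## Appendix A: Additional derivations

**Remark A.1.** If $\mathbb Ee^{\|v\|^2/4}\le2^{p/2}$, then $\Pr(\|v\|^2\ge s)\le2^{p/2}e^{-s/4}$ by Markov's inequality. A standard Gaussian vector in $\mathbb R^p$ satisfies the hypothesis with equality.

The two estimates in the next lemma are of a standard type [22], [25].

**Lemma A.2.** *The density of $\rho_0=\mathcal N(0,I/2)$ satisfies $\rho_0\le e^K\nu$. Moreover, $\mathbb E_\nu e^{\|\nabla f\|^2/4}\le2^{d/2}$.*

*Proof.* LSI implies the Poincaré inequality, so the covariance of $\nu$ is at most $\kappa I$. Its differential entropy $\mathbb E_\nu f+\ln Z$ is therefore at most $\frac d2\ln(2\pi e\kappa)$. Hence $Z\le e^{-f^*}(2\pi e\kappa)^{d/2}$.

Smoothness gives $\|\nabla f(0)\|^2\le2\Delta$, and then
$$
f(x)\le f(0)+\tfrac12\|\nabla f(0)\|^2+\|x\|^2\le f^*+2\Delta+\|x\|^2 .
$$
Thus $\rho_0(x)/\nu(x)=\pi^{-d/2}Ze^{f(x)-\|x\|^2}\le e^K$.

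Next, $f(x-v)\le f(x)-\langle\nabla f(x),v\rangle+\|v\|^2/2$, while $e^{-f(x-v)}$ integrates to $Z$. Therefore $\mathbb E_\nu e^{\langle\nabla f,v\rangle}\le e^{\|v\|^2/2}$. Averaging over $v\sim\mathcal N(0,I/2)$ proves the second claim. ∎

**Lemma A.3.** *Fix $y=y^t$ and the hidden state. Each trial is accepted with probability at least $e^{-2}$. If (8) holds and $\|\nabla f(y)\|\le3\sqrt D$, then the law of the accepted proposal is within TV distance $20\sqrt Ne^{-\ell}$ of $\nu_y$.*

*Proof.* Put $w(z)=f(z)-f(y)$ and $\tilde w(z)=\frac1N\sum_n[W_n(z)]\in[-1,1]$. Given $z$, Poisson thinning shows that the number of vetoes is Poisson with mean $1+\tilde w(z)$. The acceptance probability is thus $e^{-1-\tilde w(z)}\ge e^{-2}$.

Relative to $\mathcal N(y,hI)$, the accepted proposal has density proportional to $e^{-\tilde w}$, whereas $\nu_y$ has density proportional to $e^{-w}$. By (4), $w=\tilde w$ outside the event $E=\{\max_n|W_n(z)|>1\}$.

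Write $z=y+\sqrt h\zeta$ and $u_n=\nabla F_n(y)-\hat g_n+\hat g$. Inequality (8) and its average over $n$ give $\|u_n\|\le4R+3\sqrt D$. Hence
$$
h\|u_n\|^2\le25h(R^2+D)=\frac1{16\ell}.
$$
By smoothness, $|W_n(z)|\le\sqrt h\,|\langle u_n,\zeta\rangle|+h\|\zeta\|^2/2$. On $E$, one of these two terms exceeds $1/2$ for some $n$, so
$$
\Pr(E)\le2Ne^{-2\ell}+2^{d/2}e^{-1/(4h)}\le3Ne^{-2\ell}.
$$
Smoothness also gives
$$
\mathbb Ee^{-2w}\le\mathbb Ee^{-2\sqrt h\langle\nabla f(y),\zeta\rangle+h\|\zeta\|^2}
=(1-2h)^{-d/2}\exp\Big(\frac{2h\|\nabla f(y)\|^2}{1-2h}\Big)\le2,
$$
where we used $hd\le hD\le1/400$.

For nonnegative functions $p$ and $q$, the TV distance between their normalizations is at most $\int|p-q|\big/\int p$. By Cauchy–Schwarz, the distance in question is at most
$$
\frac{\mathbb E|e^{-\tilde w}-e^{-w}|}{\mathbb Ee^{-\tilde w}}\le e\,(e+\sqrt2)\sqrt{\Pr(E)}\le20\sqrt Ne^{-\ell}.\qquad∎
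$$

The next proof is a discrete version of the forward–backward decomposition of Lyons and Zheng [26].

**Lemma A.4.** *With probability at least $1-5Te^{-\ell}$, the ideal chain has the following properties:*

1. *$\|\nabla f(y^t)\|\le3\sqrt D$ for all $t<T$.*
2. *$\|y^0\|\le2\sqrt D$, and $\|y^t-y^{t-1}\|\le1$ for $1\le t<T$.*
3. *The refresh rule, applied to $y^0,\dots,y^{T-1}$, fires at most $J$ times.*

*Proof.* First consider the stationary chain, with $x^0\sim\nu$. Let $\varphi$ be the density of $\mathcal N(0,hI)$. The path $(x^0,y^0,\dots,y^{T-1},x^T)$ has density
$$
\prod_{t=0}^T\nu(x^t)\prod_{t=0}^{T-1}\frac{\varphi(y^t-x^t)\,\varphi(y^t-x^{t+1})}{(\nu*\varphi)(y^t)},
$$
which is invariant under time reversal. The vectors $\xi^t=(y^t-x^t)/\sqrt h$ are independent standard Gaussians. By reversal, so are the vectors $\tilde\xi^t=(y^t-x^{t+1})/\sqrt h$. We do not need independence between the two families. They satisfy
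$$
y^t-y^{t-1}=\sqrt h\,(\xi^t-\tilde\xi^{t-1}).
$$

By Remark A.1 and Lemma A.2, each of the $3T$ vectors $\nabla f(x^t)$, $\xi^t$, $\tilde\xi^t$ with $t<T$ has norm above $2\sqrt D$ with probability at most $e^{d-D}=e^{-K-\ell}$. If none does, then $2\sqrt{hD}\le1/10$ gives property 1 and the increment bound in property 2.

If property 3 fails, there are times $0=t_0<t_1<\dots<t_J<T$ with $\|y^{t_i}-y^{t_{i-1}}\|>R$ for every $i$. For fixed times, define
$$
S=\sum_{i=1}^J\frac{\big\|\sum_{t_{i-1}<t\le t_i}\xi^t\big\|^2}{t_i-t_{i-1}},
$$
and define $\tilde S$ in the same way with $\tilde\xi^{t-1}$ in place of $\xi^t$. Both are chi-squared with $Jd$ degrees of freedom. The displacement conditions imply
$$
2(S+\tilde S)\ge\frac{R^2}h\sum_{i=1}^J\frac1{t_i-t_{i-1}}\ge\frac{R^2J^2}{hT}.
$$
A union bound over the times and Remark A.1 bound the failure probability by
$$
2\,T^J\,2^{Jd/2}\exp\Big(-\frac{R^2J^2}{16hT}\Big)\le e^{J\ell+2Jd-5J(d+\ell)}\le e^{-K-\ell}.
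$$
Here we used $T\le e^\ell$, $hT\le2\kappa\ell$, and the definition of $J$.

By Lemma A.2, starting from $\rho_0$ multiplies the probability of any path event by at most $e^K$. Under that start, $y^0\sim\mathcal N(0,(\frac12+h)I)$, so $\Pr(\|y^0\|>2\sqrt D)\le e^{-\ell}$. The total failure probability is at most $(3T+2)e^{-\ell}\le5Te^{-\ell}$. ∎

The next lemma uses three classical facts [24, Chapter 5]:

- The law $\mathcal N(c,s^2I)$ has Poincaré and LSI constants $1/s^2$.
- Adding a function of oscillation $\omega$ to a potential reduces the LSI constant by a factor of at most $e^\omega$ (Holley–Stroock).
- $\operatorname{Ent}(g^2)\le\operatorname{Ent}((g-\mathbb Eg)^2)+2\operatorname{Var}(g)$ (Rothaus).

Bounding a difference of means by transport follows [27].

**Lemma A.5.** *If $\|\theta\|_\infty\le1$ or $\|\theta-ke_i\|_\infty\le1$, then the law proportional to $e^{-V_\theta}$ has LSI constant $\Omega(k^{-2}e^{-k})$. In the second case, it gives mass at least $0.99$ to disk $i$.*

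*Proof.* Let $\gamma_1=\mathcal N(0,\sigma^2I)$. In the first case, the law is a bounded perturbation of $\gamma_1$, and the claim follows. In the second case, let $\gamma_0=\mathcal N(c_i,I)$ and $\bar\gamma=(\gamma_0+\gamma_1)/2$.

*LSI for the mixture.* Put $r_s=1+s(\sigma-1)$ and $X_s=(1-s)c_i+r_s\zeta$, where $\zeta\sim\mathcal N(0,I_2)$. This path leads from $\gamma_0$ to $\gamma_1$, and its velocity has second moment at most $3\sigma^2$. For $s<1$, completing the square bounds the density of $X_s$ relative to $\gamma_1$ by
$$
\frac{\sigma^2}{r_s^2}\exp\Big(\frac{(1-s)^2\|c_i\|^2}{2(\sigma^2-r_s^2)}\Big)\le\frac{e\sigma^2}{r_s^2},
$$
because $\sigma^2-r_s^2\ge(1-s)\sigma^2/2$ and $\|c_i\|\le\sigma$. Differentiating $\mathbb Eg(X_s)$ and applying Cauchy–Schwarz gives
$$
|\mathbb E_{\gamma_1}g-\mathbb E_{\gamma_0}g|\le\sqrt{3e}\,\sigma\Big(\int_0^1\frac\sigma{r_s}\,ds\Big)\big(\mathbb E_{\gamma_1}\|\nabla g\|^2\big)^{1/2}.
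$$
The integral is at most $2\ln\sigma\le k$. Write $\mathcal E=\mathbb E_{\bar\gamma}\|\nabla g\|^2$. Decomposing the variance and the entropy over the two components gives
$$
\operatorname{Var}_{\bar\gamma}(g)\le\sigma^2\mathcal E+\tfrac14(\mathbb E_{\gamma_1}g-\mathbb E_{\gamma_0}g)^2\le6k^2\sigma^2\mathcal E,
$$
$$
\operatorname{Ent}_{\bar\gamma}(g^2)\le2\sigma^2\mathcal E+(\ln2)\,\mathbb E_{\bar\gamma}g^2 .
$$
Applying the second bound to $g-\mathbb E_{\bar\gamma}g$ and using Rothaus' inequality yields $\operatorname{Ent}_{\bar\gamma}(g^2)\le20k^2\sigma^2\mathcal E$.

*Comparison with the mixture.* Let $p(u)=k-\|u-c_i\|^2/2$. Then
$$
\frac{\gamma_0(u)}{\gamma_1(u)}=\exp\Big(p(u)-10+\frac{\|u\|^2}{2\sigma^2}\Big).
$$
On disk $i$, we have $p\ge0$ and $\|u\|\le2\sigma$. There, $\ln(1+\gamma_0/\gamma_1)\in[p-10,p+1]$ and $\chi(p)\in[p-\frac12,p]$. Off the disk, $\chi(p)=0$, and the bound $\|u\|^2\le2\sigma^2+2\|u-c_i\|^2$ makes the exponent at most $-9+2k/\sigma^2<0$. Thus $|\ln(1+\gamma_0/\gamma_1)-\chi(p)|\le10$ everywhere.

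The hypothesis on $\theta$ gives $|\sum_l\theta_l\psi(u-c_l)-\chi(p(u))|\le1$. The law is therefore a bounded perturbation of $\bar\gamma$, which proves the LSI.

*Mass of the disk.* Consider the unnormalized density $\gamma_1(u)\exp(\sum_l\theta_l\psi(u-c_l))$. On disk $i$, it is at least
$$
\frac{e^{-2}}{2\pi\sigma^2}\,e^{p(u)-3/2}=e^{6.5}\gamma_0(u),
$$
so its integral there is at least $e^{6.5}(1-e^{-k})\ge e^6$. Its integral elsewhere is at most $e$. The disk has mass at least $1/(1+e^{-5})>0.99$. ∎

The last two lemmas use the rectangle property: once the shared randomness is fixed, the inputs that produce a given transcript form a product set across clients. There are at most $2^b$ such transcripts. The first lemma is a version of the hide-and-seek bound [28], [13].

**Lemma A.6.** *Suppose that the inputs are determined by independent uniform signs $s_i$. Then*
$$
\sum_i\mathbb E\big[\mathbb E[s_i\mid\Pi]^2\big]\le2b. \tag{12}
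$$
*Next, let client $n$ hold $s_n\in\{\pm1\}^M$, with all signs independent. Under the null, they are uniform. Under alternative $j$, the signs in column $j$ have mean $\delta\in(0,1/2]$ and the others are uniform. Then $\sum_j\mathrm{TV}(P_0,P_j)^2\le\delta^2b$.*

*Proof.* By independence, $\sum_iI(s_i;\Pi)\le I(s;\Pi)\le b\ln2$ nats. Pinsker's inequality gives $I(s_i;\Pi)\ge\frac12\mathbb E[\mathbb E[s_i\mid\Pi]^2]$. This proves (12).

Let $\bar s_{nj}=\mathbb E_0[s_{nj}\mid\Pi]$, which has mean zero under $P_0$. By the rectangle property, the clients' inputs remain independent given $\Pi$. Therefore $dP_j/dP_0=\prod_n(1+\delta\bar s_{nj})$. Since $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$,
$$
2\,\mathrm{TV}(P_0,P_j)^2\le\mathrm{KL}(P_0\|P_j)\le\delta^2\sum_n\mathbb E_0\bar s_{nj}^2 .
$$
Summing over $j$ and applying (12) completes the proof. ∎

The second lemma adapts the $\ell_\infty$ lower bound of [29].

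**Lemma A.7.** *Let two groups of clients hold $a,a'\in\{0,\dots,k\}^M$, respectively. Consider the path $(0,0),(1,0),(1,1),\dots,(k,k-1),(k,k)$. Under the null, independently for each $j$, choose a uniform edge of this path and let $(a_j,a_j')$ be a uniform endpoint of it. Alternative $j$ replaces this one pair with $(k,0)$. Then $\sum_j\mathrm{TV}(P_0,P_j)^2\le64k^2b$.*

*Proof.* Let $I_j$ be the mutual information, in bits, between the transcript and the choice of endpoint in coordinate $j$, given the shared randomness and all edges. These choices are independent, so $\sum_jI_j\le b$.

Fix the shared randomness and the edges outside coordinate $j$. Let $\mathsf P_{rs}$ be the law of the transcript when $(a_j,a'_j)=(r,s)$. Each edge varies the input of only one group, so the two inputs are independent. The rectangle property then gives a factorization $\mathsf P_{rs}(\tau)=p_r(\tau)p'_s(\tau)$.

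Let $H(P,P')=(1-\sum\sqrt{PP'})^{1/2}$ be the Hellinger distance, and let $S$ be the sum of the distances between consecutive laws along the path. A sample from one of two equally likely laws carries at least $H^2$ bits about which law was used [29, Lemma 6.2]. The path has $2k$ edges, so Cauchy–Schwarz gives $\mathbb ES^2\le4k^2I_j$.

The inequality $p'_0+p'_k\ge2\sqrt{p'_0p'_k}$, multiplied by $\sqrt{p_0p_k}$ and summed over $\tau$, gives
$$
H^2(\mathsf P_{00},\mathsf P_{k0})+H^2(\mathsf P_{0k},\mathsf P_{kk})\le2H^2(\mathsf P_{00},\mathsf P_{kk})\le2S^2 .
$$
Every law on the path is thus within Hellinger distance $(1+\sqrt2)S$ of $\mathsf P_{k0}$. Since $\mathrm{TV}\le\sqrt2H$, it is within TV distance $4S$. Averaging gives $\mathrm{TV}(P_0,P_j)\le4\,\mathbb ES$, and hence $\mathrm{TV}(P_0,P_j)^2\le64k^2I_j$. Summing over $j$ proves the lemma. ∎

## Appendix B: Algorithm pseudocode

Every node runs the procedure below. Only lines 5 and 9 communicate. If the budget (6) would be exceeded, the procedure stops and outputs $0$.

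```
Algorithm 1: HiSS
 1  draw x ~ N(0, I/2); set ĝ_n ← 0 for all n
 2  for t = 0, ..., T−1:
 3      draw y ~ N(x, hI)
 4      if t = 0 or ‖y − x̂‖ > R:
 5          each client n uploads q_n = Q(∇F_n(y) − ĝ_n)
 6          set ĝ_n ← ĝ_n + q_n for all n; set x̂ ← y
 7      repeat
 8          draw z ~ N(y, hI) and Poisson(2) uniform clients
 9          each drawn client n vetoes with probability (1 + [W_n(z)])/2
10      until no veto is cast
11      set x ← z
12  output x
```

## References

[1] T. Ortega and H. Jafarkhani, "Quantized and asynchronous federated learning," arXiv:2410.00242, 2024.

[2] S. Vempala and A. Wibisono, "Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices," *NeurIPS*, 2019.

[3] Y. T. Lee, R. Shen, and K. Tian, "Structured logconcave sampling with a restricted Gaussian oracle," *COLT*, 2021.

[4] Y. Chen, S. Chewi, A. Salim, and A. Wibisono, "Improved analysis for a proximal algorithm for sampling," *COLT*, 2022.

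[5] J. Fan, B. Yuan, and Y. Chen, "Improved dimension dependence of a proximal algorithm for sampling," *COLT*, 2023.

[6] J. Altschuler and S. Chewi, "Faster high-accuracy log-concave sampling via algorithmic warm starts," *J. ACM*, 2024.

[7] H. Zhou and T. Suzuki, "Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities," arXiv:2611.05813, 2026.

[8] OpenAI, "Subpolynomial query complexity for well-conditioned log-concave sampling," preprint, github.com/openai/math, 2026.

[9] M. Vono, V. Plassier, A. Durmus, A. Dieuleveut, and E. Moulines, "QLSD: Quantised Langevin stochastic dynamics for Bayesian federated learning," *AISTATS*, 2022.

[10] L. Sun, A. Salim, and P. Richtárik, "Federated learning with a sampling algorithm under isoperimetry," arXiv preprint, 2022.

[11] A. Karagulyan and P. Richtárik, "ELF: Federated Langevin algorithms with primal, dual and bidirectional compression," arXiv preprint, 2023.

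[12] J. Liang, L. Wang, G. Lin, and Q. Song, "Breaking the $\sqrt d$ communication barrier in federated sampling with adaptive Hamiltonian Monte Carlo," arXiv:2611.11744, 2026.

[13] M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," *STOC*, 2016.

[14] D. Alistarh and J. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222, 2020.

[15] P. Richtárik, I. Sokolov, and I. Fatkhullin, "EF21: A new, simpler, theoretically better, and practically faster error feedback," *NeurIPS*, 2021.

[16] A. Beskos, O. Papaspiliopoulos, and G. Roberts, "Retrospective exact simulation of diffusion sample paths with applications," *Bernoulli*, 2006.

[17] R. Cornish, P. Vanetti, A. Bouchard-Côté, G. Deligiannidis, and A. Doucet, "Scalable Metropolis–Hastings for exact Bayesian inference with large datasets," *ICML*, 2019.

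[18] S. Gopi, Y. T. Lee, and D. Liu, "Private convex optimization via exponential mechanism," *COLT*, 2022.

[19] F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin, "High-accuracy log-concave sampling with stochastic queries," arXiv:2602.14342, 2026.

[20] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, 2010.

[21] Y. Kinoshita and T. Suzuki, "Improved convergence rate of stochastic gradient Langevin dynamics with variance reduction and its application to optimization," *NeurIPS*, 2022.

[22] S. Chewi, M. Erdogdu, M. Li, R. Shen, and M. Zhang, "Analysis of Langevin Monte Carlo from Poincaré to log-Sobolev," *COLT*, 2022.

[23] S. Chewi, P. Gerber, H. Lee, and C. Lu, "Fisher information lower bounds for sampling," *ALT*, 2023.

[24] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

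[25] J. Negrea, Ph.D. thesis, University of Toronto, 2022.

[26] T. Lyons and W. Zheng, "A crossing estimate for the canonical process on a Dirichlet space and a tightness result," *Astérisque*, 1988.

[27] G. Menz and A. Schlichting, "Poincaré and logarithmic Sobolev inequalities by decomposition of the energy landscape," *Ann. Probab.*, 2014.

[28] O. Shamir, "Fundamental limits of online and distributed algorithms for statistical learning and estimation," *NeurIPS*, 2014.

[29] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, 2004.
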